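\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\Pat}{\mathcal{C}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\sand}{\mathrm{sand}}

\title{Online Fair Division with Logarithmic Delay:\\ Ex-Post $(1-\eps)$-MMS for Many Additive Agents in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible items to $n$ agents with additive valuations who arrive one at a time, when every agent must receive a large fraction of her maximin share (MMS). Kulkarni, Mehta and Shahkar obtained a fraction close to $\frac12$ for agents who are drawn from a few known types and served immediately. We show that a short wait removes the need for such knowledge and raises the fraction to almost one. In our model the valuations are arbitrary and unknown, the order is uniformly random, and an agent may wait for at most $d$ further arrivals.
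\begin{itemize}
\item \textbf{Guarantee:} For every fixed $\eps>0$ and all sufficiently large $n$, a polynomial-time algorithm with delay $d=O_\eps(\log n)$ gives \emph{all} agents a $1-\eps$ fraction of their MMS with probability at least $1-1/n$. The number of items is unrestricted.
\item \textbf{Tightness:} For any fraction above $\frac23$, this success probability requires delay $\Omega(\log n)$. If an adversary chooses the order, delay $o(\sqrt n)$ is not enough to exceed $\frac12$ with high probability.
\end{itemize}
Even the existence of $(1-\eps)$-MMS allocations for large $n$ was proved only recently, using an offline reduction to identically ordered valuations. Our proof does not use that result or that reduction. It learns a constant number of blocks of interchangeable items, fixes an exact integer plan over the blocks, and carries out the plan one scale at a time.
\end{abstract}

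\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A relief center with a fixed inventory has to serve people as they come, and it is judged afterwards by the person it served worst. Kulkarni, Mehta and Shahkar \cite{KMS} formalized this problem for indivisible items. The items are present from the start, $n$ agents with additive valuations arrive in sequence, and a bundle cannot be taken back. The benchmark is the \emph{maximin share} (MMS) \cite{Budish}, the largest value $t$ for which an agent can split all items into $n$ bundles each worth at least $t$ to her. The guarantee is \emph{ex-post}: in the realized allocation, every agent should hold an $\alpha$ fraction of her share.

Without information about the future, no deterministic algorithm achieves a constant $\alpha>0$. For this reason \cite{KMS} assumes that each agent has one of $k$ known valuations. It obtains $\alpha=1/k$ against an adversary. When the types are drawn independently and none is too rare, it obtains $\alpha$ close to $\frac12$ with high probability. Zhou \cite{Zhou} has since shown that the optimal deterministic ratio is asymptotic to $1/\sqrt k$. Chawla et al.\ \cite{CHKMS} removed the types by randomizing. They give all agents $\frac1{24}$-MMS with probability $0.4$, even for submodular valuations, and show that a constant failure probability is unavoidable in adversarial order.

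Much more is possible offline. Feige and Grinberg \cite{FG} and Lin et al.\ \cite{LLTWZ} recently proved that $(1-\eps)$-MMS allocations exist whenever $n$ is large in terms of $\eps$. An algorithm that serves every agent on arrival cannot come close to this, even if it knows the distribution of the valuations.

\begin{example}\label{ex:basic}
There are $2n$ items. Each agent independently values a uniformly random half of them at $\frac23$ each and the others at $\frac13$ each, so her MMS is $1$. To exceed $\frac23$, everybody needs two items. Hence only two items remain for the last agent, and with probability about $\frac14$ both are worth $\frac13$ to her. \qed
\end{example}

The obstacle in this example is that the last agent has nobody to trade with. In practice there is often a short queue, whose members can be served together.

\begin{tcolorbox}
\centering
Q. How long must agents wait before an allocator that knows nothing about future valuations can give every one of them almost her full maximin share?
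\end{tcolorbox}

\paragraph{Our Contributions.}
For random-order arrivals and success probability $1-1/n$, the answer is $\Theta(\log n)$ arrivals. Fix $\eps>0$ and let $n$ be large. We give an algorithm that knows only $n$ and the items, makes each agent wait for $O_\eps(\log n)$ arrivals, and with that probability gives every agent $(1-\eps)$-MMS (Theorem~\ref{thm:main}). The $n$ additive valuations may be chosen by an adversary and may all be different.

The result covers independent draws from any unknown distribution, with no condition on its support or its smallest probability. It therefore covers stochastic arrivals in which each type is itself a distribution over valuations. Whether ex-post guarantees survive in that setting is the closing question of \cite{KMS}. With logarithmic delay they do, and the ratio tends to one.

Both the delay and the random order are needed (Theorem~\ref{thm:lower}). In fact we determine the trade-off between waiting and risk. For fixed $\alpha\in(\frac23,1)$ and any delay $d$ between a large multiple of $\log n$ and $n/5$, the optimal failure probability is $e^{-\Theta(d)}$.

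\paragraph{Other Related Work.}
\textit{Offline MMS.} Exact MMS allocations need not exist \cite{KPW}, and a loss of $\Omega(1/\log n)$ can be necessary \cite{FGlower}. The works closest to ours in technique are \cite{FG,LLTWZ}. Theorem~\ref{thm:main} implies their existence theorem for goods, though not their bounds on $n$. Three of our ingredients have counterparts in both papers: a case distinction by the amount of slack, the use of one agent's partition as a reference, and an averaging argument showing that everybody is content with many reference bundles. Our blocks play the role of the intervals called pseudo-types in \cite{FG}, but must be found without a common order of the items.

\smallskip\noindent
\textit{Online models.} Learning from the first arrivals and splitting the items at random already appear in \cite{KMS}. Chores with arriving agents are studied in \cite{LLMW,LWW}. Amanatidis et al.\ \cite{AGMP} study buffers and lookahead in the other online model, where the agents are fixed and the items arrive.

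\section{Notation and Preliminaries}

\subsection{Problem Setting: Online Fair Division with Delay}

An instance consists of a finite set $M$ of items and $n$ agents with nonnegative additive valuations. We write $v$ both for an agent and for her valuation. The algorithm knows $n$ and $M$, and sees a valuation when its agent arrives. In the \emph{random-order model}, the instance is fixed first and the order is a uniformly random permutation. Independent draws from one distribution reduce to this model by conditioning on the multiset of valuations.

\begin{definition}[Delay]
An algorithm has \emph{delay} $d$ if the $t$-th agent irrevocably receives her bundle before agent $t+d+1$ arrives. Immediate service is the case $d=0$.
\end{definition}

Equivalently, agents are served on arrival and the algorithm sees the next $d$ valuations. Unused items can be given to the last agent.

\subsection{Fairness Notion: Maximin Share (MMS)}

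The maximin share of $v$ is $\MMS_v=\max\min_j v(B_j)$, where the maximum is over partitions $(B_1,\dots,B_n)$ of $M$. A run is \emph{$\alpha$-MMS competitive} if every agent $v$ receives value at least $\alpha\,\MMS_v$.

We normalize as in \cite{AGST,KMS}. When $v$ arrives, fix an optimal partition by a deterministic rule and divide the values in $B_j$ by $v(B_j)$. A set with new value $\alpha$ has old value at least $\alpha\,\MMS_v$. If $|M|<n$, all shares are zero. Otherwise an agent with share zero can be given any fixed normalized valuation. So we assume that \emph{every agent comes with a partition of $M$ into $n$ bundles of value exactly $1$}. Using the approximation scheme of \cite{Woeginger} for this step costs a further factor $1-\eps$.

\subsection{Concentration and Rounding Tools}

\begin{lemma}[Chernoff--Hoeffding, see \cite{Hoeffding}]\label{lem:chernoff}
Let $Z$ be a sum of independent variables in $[0,b]$, or the sum of a uniform sample without replacement from numbers in $[0,b]$. Let $\mu=\mathbb E Z$ and $t>0$. Then $\Pr[Z\ge\mu+t]$ and $\Pr[Z\le\mu-t]$ are each at most $\exp\bigl(-t^2/(b(2\mu+t))\bigr)$.
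\end{lemma}

The next lemma is the standard rounding of \cite{ST}; see also \cite{BD}.

\begin{lemma}\label{lem:round}
Let $x_1,\dots,x_k\in[0,1]^M$ be nonzero vectors with sum at most $1$ in every coordinate, and let $v_1,\dots,v_k$ be additive. There are disjoint sets $A_j\subseteq\operatorname{supp}x_j$ with
\[
|A_j|=\Bigl\lfloor\sum_g x_j(g)\Bigr\rfloor,\qquad v_j(A_j)\ge\sum_g x_j(g)v_j(g)-\max_{g\in\operatorname{supp}x_j}v_j(g).
\]
\end{lemma}
\begin{proof}
Sort the items by decreasing $v_j$ and cut $x_j$ into consecutive pieces of mass $1$ and a remainder. The full pieces are fractionally matched to the items, so they can be matched to distinct items of their supports. The item matched to a piece is worth at least the following piece or remainder. Thus at most the value of the first piece is lost.
\end{proof}

A \emph{request} of an agent $v$ consists of a set $X$, a measure $\|\cdot\|$ that is either cardinality or $v$, and an \emph{amount} $a>0$, which is an integer in the cardinality case. It puts \emph{load} $a/\|X\|$ on each item of $X$. If all total loads are at most $1$, then Lemma~\ref{lem:round} meets every cardinality request exactly and every value request up to one item.

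\begin{lemma}\label{lem:trim}
Suppose agents independently choose random lists of requests. Each list uses disjoint sets and puts load at most $b$ on any item. Let $Q$ be the expected number of requests, let $\mu(g)\le2$ be the expected load of $g$, and let $b\le t\le\frac12$. With probability at least $1-Qe^{-t^2/(5b)}/t$, the sets can be shrunk, keeping the amounts, so that every $g$ has load at most $\mu(g)+8t$.
\end{lemma}
\begin{proof}
Call $g$ overloaded if its load exceeds $\mu(g)+2t$. Condition on the list of one agent and fix a request in it, with set $X$. An item $g$ is overloaded only if the other agents put more than $\mu(g)+t$ on it, which has probability at most $e^{-t^2/(5b)}$. By Markov's inequality, overloaded items make up more than a $t$ fraction of $\|X\|$ with probability at most $e^{-t^2/(5b)}/t$. So with the stated probability this happens to no request. Deleting the overloaded items from all sets then leaves loads at most $(\mu(g)+2t)/(1-t)\le\mu(g)+8t$.
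\end{proof}

\begin{lemma}\label{lem:exact}
Suppose agents independently choose labels from $\{0,\dots,k\}$, and the expected number $\zeta_j$ of agents with label $j$ is an integer for every $j$. With probability at least $\prod_{j=1}^k\bigl(e\sqrt{\zeta_j+1}\bigr)^{-1}$, every label $j$ is chosen exactly $\zeta_j$ times.
\end{lemma}
\begin{proof}
Let there be $r$ agents. Form an $r\times r$ matrix with $\zeta_j$ columns for label $j$, each with entries $\Pr[v\text{ chooses }j]/\zeta_j$. It is doubly stochastic, so its permanent is at least $r!/r^r$ by the theorem of Egorychev and Falikman \cite{Ego,Fal}. The permanent equals the desired probability times $\prod_j\zeta_j!/\zeta_j^{\zeta_j}$. With $\pi(a)=a^ae^{-a}/a!$, the probability is therefore at least $\pi(r)^{-1}\prod_{j=0}^k\pi(\zeta_j)$. Finally, $\pi$ is decreasing and $\pi(a)\ge1/(e\sqrt{a+1})$.
\end{proof}

\section{Technical Overview}

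\subsection{Random Arrivals}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a constant $C$ with the following property. For $n\ge C$ and $C\ln n\le d\le n$, there is a randomized algorithm with delay $d$ that, on every instance with additive valuations in the random-order model, is $(1-\eps)$-MMS competitive with probability at least $1-e^{-d/C}\ge1-1/n$. For fixed $\eps$ it runs in polynomial time.
\end{theorem}

\noindent\textbf{Challenges.}
Offline, one may assume that all agents rank the items in the same order \cite{BL}. That reduction lets all $n$ agents pick in turns, so it is unavailable here. It is also not enough to give each batch of agents a random share of the items. In Example~\ref{ex:basic}, wasting a single item already ruins the allocation.

Moreover, rare kinds of bundles cannot be ignored. Suppose $2n-1$ items are worth $\frac12$ and one is worth $\frac1{10}$, except that each agent values a private favorite among the former at $\frac9{10}$. For $\alpha>\frac9{10}$, somebody must take the poor item together with her favorite, and she must do so while her favorite is still there. Such obligations can occur once, or $\sqrt n$ times, or at several scales in one instance.

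\medskip\noindent\textbf{Algorithm and Analysis Idea.}
We serve the agents in batches of length $\Theta(d)$. Every agent can give up an $\eps$ fraction of the items that are small for her. If these savings are valuable on average, they pay for all sampling errors (Section~\ref{sec:slack}). Otherwise we keep exact accounts, as follows.

\smallskip\noindent\textit{Blocks.} Join two items if a constant fraction of the agents value them almost equally. This graph has bounded independence number, so it splits into a bounded number of highly connected \emph{blocks}. Connectivity lets a batch shift demand inside a block. As a result, an approximately feasible fractional assignment can be made integral and exactly feasible, provided the total \emph{number} of items requested from the block is available.

\smallskip\noindent\textit{Tickets.} Relative to the blocks, bundles have a bounded number of \emph{patterns}. We round the average pattern counts of a sample to $n$ \emph{tickets} that respect every block size. On the very rare patterns, the tickets copy the partition of a single agent.

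\smallskip\noindent\textit{Levels.} We group the patterns by the order of magnitude of their frequency and use the rarest tickets first. All earlier consumption is then negligible at the current scale. Below the top level we can choose which agents receive tickets. At the top level everybody needs one, and a flow argument matches agents to tickets.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Consider any randomized algorithm with delay $d$ for additive valuations.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $\alpha>\frac23$, $n\ge10$ and $d\le n/5$. On some instance in the random-order model, the algorithm fails to be $\alpha$-MMS competitive with probability at least $9^{-(d+1)}$.
\item Let $\alpha>\frac12$, let $n$ be even and let $d=o(\sqrt n)$. On some instance with a fixed arrival order, it fails with probability at least $\frac12-o(1)$.
\end{enumerate}
\end{theorem}

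Both parts follow from short counting arguments (Section~\ref{sec:lower}).

\section{Random Arrival of Agents with Unknown Valuations}

\subsection{Notation and Parameter Selection}

After rescaling $\eps$, it suffices to give everybody value $1-5\eps$, where $h=1/\eps\ge10$ is an integer. We call an agent who receives this much \emph{satisfied}. Choose constants
\[
\eps\gg\xi\gg1/R\gg\rho\gg\delta\gg1/C,
\]
each sufficiently small in terms of those before it, with $1/\rho$ an integer. \emph{From now on, $O(\cdot)$ and $\Omega(\cdot)$ hide dependence on $\eps$ only.}

Divide the arrival sequence into $N=\lceil n/(\delta d)\rceil$ consecutive \emph{batches} $V_1,\dots,V_N$ of size $L$ or $L+1$, where $L=\lfloor n/N\rfloor$. Then $\delta d/3\le L\le\delta d\le\delta n$. An event holds \emph{with high probability} (whp) if it fails with probability at most $n^{O(1)}e^{-c_0L}$, where the constant $c_0>0$ does not depend on $C$. For large $C$, any $O(1)$ such events hold together with probability at least $1-e^{-d/C}$.

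An item $g$ is \emph{large} for $v$ if $v(g)\ge\eps$, and \emph{small} otherwise. An agent has at most $hn$ large items. The \emph{grade} of $g$ for $v$ is $\lfloor h^2v(g)\rfloor$, so there are $q=h^2+1$ grades. Let $s(g)$ be the fraction of $V_1$ for whom $g$ is small, and put
\[
\phi(v)=\frac1n\sum_{g\in M}s(g)v(g)\in[0,1].
\]

\begin{lemma}\label{lem:typical}
Whp, each of the following functions of an agent has averages over any two batches that differ by at most $\delta$:
\begin{enumerate}[label=(\alph*),nosep]
\item for each item, the indicator that it is small;
\item for each two items that are each large for somebody, the indicator that their grades are equal;
\item the function $\phi$.
\end{enumerate}
For batches other than $V_1$, the same holds whp for any family of at most $n^2$ functions with values in $[0,1]$ that is determined by $V_1$ and independent coin flips.
\end{lemma}
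\begin{proof}
At most $hn^2$ items are large for somebody, and for all other items the function in (a) is constant. Let $\phi^*$ be defined like $\phi$, with the whole population in place of $V_1$. By Lemma~\ref{lem:chernoff}, whp all batch averages of $\phi^*$ and of the functions in (a) and (b) are within $\delta/4$ of the population averages. Since $v(M)=n$, this also gives $|\phi-\phi^*|\le\delta/4$, and (c) follows. For the last statement, condition on $V_1$ and the coin flips. Every later batch is then a uniform sample of the other agents.
\end{proof}

We assume these conclusions from now on.

\medskip\noindent\textit{Classes.}
A \emph{layout} is a partition of $M$ into a set $F$ and at most $q$ nonempty \emph{blocks}. Let $G=M\setminus F$. Given a layout, an agent $v$ partitions $M$ into \emph{classes}. She has one class for each block and grade, and one for each grade of large items in $F$. Her last class is her \emph{sand}, the set of her small items in $F$. We measure sand and its subsets by $\|X\|=v(X)$, and all other sets by $\|X\|=|X|$.

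\medskip\noindent\textit{Patterns.}
Each of the $n$ bundles $B$ in the partition of $v$ is of one of three kinds.
\begin{itemize}[nosep]
\item If $|B\cap G|>h$, it is \emph{crowded}. We keep only $h$ of its items in $G$, chosen by a fixed rule.
\item Otherwise, if $v(B\cap F)<\eps$, it is \emph{pure}. We keep $B\cap G$.
\item Otherwise it is \emph{mixed}. We keep all of it.
\end{itemize}
The \emph{pattern} $c$ of $B$ records its kind, the number $c(X)$ of kept items in each class $X$ other than sand, and the value $c(\sand)$ of the kept sand, rounded down to a multiple of $\eps$. Classes are identified here by their block (or $F$) and grade, so a pattern makes sense for every agent. The set $\Pat$ of possible patterns has size $O(1)$. Let $a_K(c)$ be the number of items that $c$ uses in block $K$. Then $\sum_Ka_K(c)\le h$. A mixed pattern has $c(X)>0$ for some class $X\subseteq F$.

Let $y_{v,c}$ be the number of bundles of $v$ with pattern $c$. For all her classes $X$ and all blocks $K$,
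\begin{equation}\label{eq:y}
\sum_cy_{v,c}=n,\qquad\sum_cy_{v,c}\,c(X)\le\|X\|,\qquad\sum_cy_{v,c}\,a_K(c)\le|K|.
\end{equation}

\begin{claim}\label{cl:value}
Let $c$ be pure or mixed, with $y_{v,c}>0$. Suppose that for each item counted by $c$, agent $v$ receives a distinct item of at least that grade, and that she receives further value at least $(1-\eps)c(\sand)-\eps$. Then she is satisfied.
\end{claim}
\begin{proof}
Compare with one of her bundles of pattern $c$. At most $2h$ items are counted, and each loses at most $\eps^2$. The rest of the bundle loses at most $\eps$ if $c$ is pure, and at most $3\eps$ if $c$ is mixed.
\end{proof}

Each batch will work with a set $P$ of items, called its \emph{stock}. The \emph{own requests} of $v$ for a pure or mixed pattern $c$ are the following. For each class $X$ with $c(X)>0$, she requests amount $c(X)$ from $X\cap P$, except that for sand the amount is $(1-\eps)c(X)$. If these requests are met as in Lemma~\ref{lem:round}, then Claim~\ref{cl:value} applies.

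\subsection{A $(1-\eps)$-MMS-competitive Algorithm}

The algorithm observes $V_1$ and computes the average $\Phi$ of $\phi$ over $V_1$. It then runs one of two procedures. If some step cannot be carried out, it gives up.

\begin{lemma}\label{lem:A}
There is a procedure with delay $d$ that whp satisfies all agents whenever $\Phi\ge\rho^3$.
\end{lemma}

\begin{lemma}\label{lem:B}
There is a procedure with delay $d$ that whp satisfies all agents whenever $\Phi<\rho^3$.
\end{lemma}

Lemma~\ref{lem:A} is proved next, and Lemma~\ref{lem:B} in Sections~\ref{sec:plan} and~\ref{sec:exec}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The guarantee follows from the two lemmas. The procedures use greedy steps, matchings, flows and linear algebra in constant dimension. In addition, each batch needs a good outcome of a random experiment. Such an outcome can be recognized in polynomial time and has probability at least $L^{-O(1)}$. So $L^{O(1)}$ trials per batch find all of them whp.
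\end{proof}

\subsection{Valuable Small Items}\label{sec:slack}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
Use the layout $F=M$, so that all bundles are mixed. Put each item independently into the stock of a uniformly random batch. Whp every stock $P$ satisfies
\begin{enumerate}[label=(\roman*),nosep]
\item $\|X\cap P\|\ge(1-\delta)\|X\|/N$ for every class $X$, of any agent, with $\|X\|\ge\eps\delta n$;
\item $\sum_{g\in P}s(g)v(g)\ge\rho^3L/4$ for every agent with $\phi(v)\ge\rho^3/3$.
\end{enumerate}
Fix a batch $V$. The average of $\phi$ over $V$ is at least $\rho^3-\delta$. So we can choose a set $J\subseteq V$ of $\lfloor\eps\rho^3L/8\rfloor$ agents with $\phi\ge\rho^3/3$.

Every $v\in V\setminus J$ ignores the patterns with $y_{v,c}<\delta n$, picks one of the others with probability proportional to $y_{v,c}$, and makes her own requests for it. A class that she uses has $\|X\|\ge c(X)\delta n$. So (i) applies, and she puts load at most $2/(\delta L)$ on any item. By \eqref{eq:y}, her expected load on $g$ is at most $(1+O(\delta))/L$, with an extra factor $1-\eps$ if $g$ is small for her. Sum this over $V$, use Lemma~\ref{lem:typical}(a), and subtract the terms of $J$. The expected load of $g$ is at most
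\[
1-\eps s(g)-(1-\eps)|J|/L+O(\delta)=1-\eps s(g)-\Omega(\rho^3).
\]
By Lemma~\ref{lem:trim} with $t=\delta$, with probability at least $\frac12$ the requests can be shrunk to have loads at most $1-\eps s(g)$. Now give each agent of $J$ the fraction $\eps s(g)/|J|$ of every $g\in P$. By (ii) this is worth at least $2$ to her. Lemma~\ref{lem:round} gives the agents of $J$ value at least $1$ and satisfies the others.
\end{proof}

\section{Negligible Small Items: Learning a Plan}\label{sec:plan}

Assume $\Phi<\rho^3$. Everything in this section is computed from $V_1$ and $V_2$. Put
\[
F=\{g:s(g)\ge\eps/4\},\qquad G=M\setminus F.
\]
Each item of $G$ is large for more than half of $V_1$, so $|G|\le2hn$. Since $h(\eps/4+\delta)\le\frac12$,
\begin{equation}\label{eq:gift}
\text{any $h$ items of $G$ are together worth at least $1$ to at least half of each batch.}
\end{equation}

\subsection{Blocks of Interchangeable Items}

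Call two items of $G$ \emph{neighbors} if at least a $1/q^2$ fraction of $V_1$ gives them the same grade. Every item is its own neighbor. Let $\lambda=3^{-q}/q$.

\begin{lemma}\label{lem:blocks}
The set $G$ can be partitioned into at most $q$ blocks, where each block $K$ has a \emph{core} $Z\subseteq K$ with two properties. Every item of $K$ has at least $\lambda|K|$ neighbors in $Z$. Any two items of $Z$ have at least $\lambda|K|$ common neighbors in $Z$.
\end{lemma}
\begin{proof}
Among any $q+1$ items, every agent gives two the same grade. There are at most $q^2$ pairs, so two of these items are neighbors.

Let $W$ be the set of items not yet in a block, and start with $Z=W$. While some $g\in Z$ has fewer than $\frac23|Z|$ neighbors in $Z$, replace $Z$ by the non-neighbors of $g$ in $Z$. The chosen items $g$ are pairwise non-neighbors, so this happens at most $q$ times. At the end $|Z|\ge3^{-q}|W|$, and any two items of $Z$ have at least $|Z|/3$ common neighbors in $Z$. Let the next block consist of all items of $W$ with at least $|Z|/q$ neighbors in $Z$. It contains $Z$ and has both properties.

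Suppose the process produced cores $Z_1,\dots,Z_{q+1}$. Each item of a later core has fewer than $|Z_j|/q$ neighbors in $Z_j$. Going backwards, we could pick one item from each core so that no two are neighbors. This is a contradiction.
\end{proof}

These blocks and $F$ form our layout.

\subsection{Rich and Regular Agents}

Call $v$ \emph{rich} if $v(F)\ge\eps n$. We have $v(F)\le4hn\phi(v)$, and $\phi$ has average at most $2\rho^3$ in every batch. So each batch has $O(\rho^3L)$ rich agents. We set aside a part of $F$ for them.

Give each item of $F$ an independent uniform label in $[\rho^{-2}]\times[N]$. Whp, for every label, the items with that label are worth at least $\eps\rho^2L/2$ to every rich agent. The first coordinate of the label splits $F$ into $\rho^{-2}$ \emph{slices}. An agent \emph{tolerates} a slice if it contains at most a $\rho$ fraction of $\|X\|$ for each of her classes $X\subseteq F$. She has at most $q$ such classes, so she tolerates all but $q/\rho$ slices. Choose a slice $F_0$ that is tolerated by all but a $q\rho$ fraction of $V_2$.

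The rich agents of $V_j$ share equally the items of $F_0$ whose second coordinate is $j$. Each has fractional value $\Omega(1/\rho)\ge2$. By Lemma~\ref{lem:round}, \emph{all rich agents are satisfied from $F_0$}. We use $F_0$ for nothing else.

Call $v$ \emph{regular} if she tolerates $F_0$, has $v(F)\le\rho n$, and has at most $\rho n$ small items in $G$.

\begin{claim}\label{cl:regular}
All but an $O(\rho)$ fraction of $V_2$ are regular. A regular agent has $O(\rho n)$ bundles that are not pure, and these contain $O(\rho n)$ items of $G$.
\end{claim}
\begin{proof}
Every item of $G$ has average value at least $\eps/2$ over $V_1$, so $\sum_{g\in G}s(g)\le2hn\Phi$. Hence the average number of small items in $G$ over $V_2$ is $O(\rho^3n)$. The average of $v(F)$ is also $O(\rho^3n)$. Markov's inequality gives the first statement.

A crowded bundle contains a small item of $G$ and at most $h$ large items. A mixed bundle has value at least $\eps$ in $F$ and at most $h$ items in $G$. This gives the second statement.
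\end{proof}

\subsection{Fallback Patterns}

For a block $K$, let $\Top_v(K)$ be the set of the $\lceil\eps^2|K|\rceil$ best items of $K$ for $v$. Let $\tau_v(K)$ be the smallest value in this set. Put $\kappa=\eps^2/|\Pat|$.

\begin{definition}
An agent $v$ \emph{accepts} a pure pattern $c$ if every block used by $c$ has at least $\kappa n$ items, and
\begin{equation}\label{eq:accept}
v\text{ is rich}\qquad\text{or}\qquad\sum_Ka_K(c)\,\tau_v(K)\ge1-5\eps.
\end{equation}
\end{definition}

A non-rich agent who accepts $c$ is satisfied by any choice of $a_K(c)$ items from each set $\Top_v(K)$. The next lemma is an analogue of Lemma~2.1 of \cite{FG}.

\begin{lemma}\label{lem:accept}
Let $y$ be the vector $y_w$ of a regular agent $w$, or an average of such vectors. Every agent $v$ accepts some pattern $c$ with $y_c\ge\kappa n$.
\end{lemma}
\begin{proof}
We show that the pure patterns satisfying \eqref{eq:accept} have total weight at least $\eps^2n$ under $y$. One of them then has weight at least $\kappa n$, and its blocks are large enough by \eqref{eq:y}.

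If $v$ is rich, this follows from Claim~\ref{cl:regular}. Otherwise $v(G)\ge(1-\eps)n$. Items are worth at most $1$, so $|K|\tau_v(K)\ge v(K)-\eps^2|K|$. By Claim~\ref{cl:regular} and $|G|\le2hn$,
\[
\sum_{c\text{ pure}}y_c\sum_Ka_K(c)\tau_v(K)\ \ge\ \sum_K|K|\tau_v(K)-O(\rho n)\ \ge\ (1-4\eps)n.
\]
The patterns violating \eqref{eq:accept} contribute at most $(1-5\eps)n$, and each inner sum is at most $h$. So the others have weight at least $\eps n/h$.
\end{proof}

\subsection{Levels and Tickets}

From now on, \emph{set $y_v=0$ for every agent who is not regular}. The \emph{cap} $Y_c$ of a pattern $c$ is the $\lceil\xi|V_2|\rceil$-th largest of the numbers $y_{v,c}$ with $v\in V_2$. By \eqref{eq:y}, $Y_c\le|K|$ for each block $K$ used by $c$. Let $U$ be the set of regular agents in $V_2$ with $y_{v,c}\le Y_c$ for all $c$. Then $|U|\ge(1-O(\xi))|V_2|$. Let $\bar y$ be the average of $y_v$ over $U$.

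Sort the numbers $1$, $L$, $n$, the block sizes and the positive caps. There are at most $\nu=O(1)$ of them. Cut the list wherever a number exceeds $R$ times its predecessor, and call the pieces \emph{levels} $0,1,2,\dots$. If $\sigma_i^-$ and $\sigma_i^+$ are the smallest and largest numbers on level $i$, then
\begin{equation}\label{eq:levels}
\sigma_i^+\le R^\nu\sigma_i^-,\qquad\sigma_{i+1}^->R\,\sigma_i^+ .
\end{equation}
A block has the level of its size, and a pattern has the level of its cap. Patterns with cap zero have level $0$. We record three consequences.
\begin{itemize}[nosep]
\item A pattern of level $i$ uses only blocks of level at least $i$.
\item The numbers $1$, $L$ and $n$ lie on three different levels, and $n$ lies on the top level.
\item Every top-level pattern is pure, by Claim~\ref{cl:regular}.
\end{itemize}

\begin{lemma}\label{lem:plan}
There are an integer vector $z=(z_c)$ and a set $U_0\subseteq U$ of at least $|\Pat|\sigma_0^+$ agents such that
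\begin{enumerate}[label=(\roman*),nosep]
\item $\sum_cz_c=n$, $\ 0\le z_c\le Y_c$ for every $c$, and $\sum_cz_ca_K(c)\le|K|$ for every block $K$;
\item $z_c=y_{v,c}$ for every $v\in U_0$ and every pattern $c$ of level $0$;
\item $|z_c-\bar y_c|=O(\sigma_0^+)$ for every $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Over $U$, the restriction of $y_v$ to level $0$ takes at most $(R^\nu+1)^{|\Pat|}$ values. Let $U_0$ consist of the agents with the most frequent value. It is large enough because $L$ is large. Fix $u\in U_0$.

We adapt the proximity argument of \cite{CGST}. Add a slack coordinate to each block inequality in \eqref{eq:y}. The extended vector $\bar y-y_u$ then lies in the kernel of an integer matrix, which has one row per block and one row for the total count. Its dimensions and entries are $O(1)$. Every kernel vector is a positive combination of support-minimal kernel vectors whose nonzero entries agree with it in sign, with at most one term per coordinate \cite{Rock}. By Cramer's rule we can thus write $\bar y-y_u=\sum_j\beta_jw_j$ with $O(1)$ terms, where $\beta_j>0$ and the $w_j$ are such vectors with integer entries of size $O(1)$.

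Let $z=y_u+\sum_j\lfloor\beta_j\rfloor w_j$, where the sum runs only over those $w_j$ that vanish on all patterns of level $0$. Each coordinate of $z$, including each slack, lies between the corresponding coordinates of $y_u$ and $\bar y$. This gives (i), and (ii) is clear. An omitted $w_j$ is nonzero at some $c$ of level $0$, so $\beta_j\le|\bar y_c-y_{u,c}|\le\sigma_0^+$. This gives (iii).
\end{proof}

For a pattern $c$ of positive level, define the \emph{offer} of $v$ by
\[
x_{v,c}=\begin{cases}\min(y_{v,c},Y_c)&\text{if }y_{v,c}\ge\xi^2Y_c,\\0&\text{otherwise.}\end{cases}
\]
We apply the last part of Lemma~\ref{lem:typical} to the functions $x_{v,c}/Y_c$ and $\mathbf 1[y_{v,c}\ge Y_c]$, for all patterns, all possible choices of $F_0$ and all possible values $Y_c\in[n]$. This family is determined by $V_1$ and the labels of $F$.

\begin{lemma}\label{lem:offers}
For every pattern $c$ of positive level and every batch $V\ne V_1$,
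\[
z_c+Y_c/R\le\frac{1+O(\xi)}{L}\sum_{v\in V}x_{v,c}.
\]
\end{lemma}
\begin{proof}
Let $\bar x$ be the average of $x_{v,c}$ over $V_2$. The definition of the cap gives $\bar x\ge\xi Y_c$. Agents of $U$ have $y_{v,c}\le x_{v,c}+\xi^2Y_c$, so $\bar y_c\le(1+O(\xi))\bar x$. By Lemma~\ref{lem:plan}(iii) and \eqref{eq:levels}, $z_c\le\bar y_c+O(Y_c/R)$. The average offer in $V$ is at least $\bar x-\delta Y_c$. Both $O(Y_c/R)$ and $\delta Y_c$ are at most $\xi^2Y_c\le\xi\bar x$.
\end{proof}

We create $z_c$ \emph{tickets} of each pattern $c$, with one modification. Let $i^*$ be the highest level of a mixed pattern, or $0$ if there is none. Replace every mixed ticket below level $i^*$ by a \emph{spare} ticket of level $i^*$, which uses no block. After this change, $F\setminus F_0$ is needed on level $i^*$ only.

\section{Negligible Small Items: Executing the Plan}\label{sec:exec}

\subsection{Overview of Algorithm}

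Every agent uses exactly one ticket. A ticket of pattern $c$ \emph{needs} $a_K(c)$ items of block $K$, and its holder takes at most that many. By Lemma~\ref{lem:plan}(i), what remains of a block always covers the need of the remaining tickets.

\begin{tcolorbox}[title=Algorithm for the case $\Phi<\rho^3$,colback=white,breakable]
\textbf{Phase $0$.} Observe $V_1$ and $V_2$ and compute the plan. Give the tickets of level $0$ to agents of $V_2$ and serve them (Lemma~\ref{lem:zero}).

\medskip
\textbf{Phase $i=1,2,\dots$, one for each level.}
\begin{enumerate}[nosep,leftmargin=*]
\item The phase consists of the next $T=\lceil\sigma_i^+/(\xi^2L)\rceil$ batches. On the top level, $T$ is instead the number of remaining batches.
\item Sort the unused tickets of level $i$ by pattern. Deal them cyclically to the $T$ batches, starting with the batches of size $L+1$.
\item Split the remaining items of each block of level at least $i$ uniformly at random into $T$ stocks of prescribed sizes. A stock gets as many items as the tickets of its batch need, and the excess is divided as evenly as possible. If $i=i^*$, also put each item of $F\setminus F_0$ independently into a uniformly random stock.
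\item When a batch has arrived, give its tickets to distinct members and serve them from its stock (Lemma~\ref{lem:batch}). Unused items return at the end of the phase.
\end{enumerate}

\medskip
\textbf{Idle agents.} An agent who gets no ticket in these steps is \emph{idle}. She uses a top-level ticket of a pattern that she accepts (Lemma~\ref{lem:idle}). In phases above the level of $L$, she is served from the stock of her batch, right after its ticket holders. All earlier idle agents, including those of $V_1$ and $V_2$, wait until the phase for the level of $L$ ends. They are then served from all remaining items.

\medskip
Rich agents also receive their part of $F_0$.
\end{tcolorbox}

When the top phase starts, the number of unused tickets equals the number of remaining agents. So each of its batches is dealt exactly as many tickets as it has members, and nobody in it is idle.

\subsection{The Lowest Level}

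\begin{lemma}\label{lem:zero}
The tickets of level $0$ can be given to distinct agents of $V_2$ so that all of them are satisfied.
\end{lemma}
\begin{proof}
Give the pure and mixed tickets to distinct agents of $U_0$. Think of each item counted by one of these tickets as a slot. By Lemma~\ref{lem:plan}(ii) and \eqref{eq:y}, each agent of $U_0$ has at least as many items in each class as there are slots for that class in total. This stays true after $F_0$ is removed, because the number $k$ of slots is less than $1/\rho$ and hence $(1-\rho)k>k-1$.

In each block, and in $F\setminus F_0$, fill the slots in order of decreasing grade. When a slot of grade $j$ is reached, fewer items have been taken there than there are slots of grade at least $j$. So its holder finds an item of grade at least $j$.

Let $S$ be the total sand entry of the tickets, and suppose $S>0$. Let $k_F$ be the number of slots in $F$. For a holder $v$, let $v'$ be the additive valuation with $v'(g)=\min(v(g),\eps)$. Then $v'(F\setminus F_0)\ge\eps k_F+(1-\rho)S$. So after $k_F$ items are taken, value at least $(1-\rho)S$ remains under $v'$. Give a holder of pattern $c$ the fraction $c(\sand)/S$ of each remaining item of $F\setminus F_0$, and apply Lemma~\ref{lem:round} to the valuations $v'$. She gets at least $(1-\rho)c(\sand)-\eps$, and Claim~\ref{cl:value} applies.

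Finally, fill each crowded ticket with arbitrary remaining items of the right blocks. There are at most $|\Pat|R^\nu$ tickets on this level. So by \eqref{eq:gift} these $h$ items satisfy some unserved agent of $V_2$.
\end{proof}

\subsection{Stocks and Idle Agents}

Fix a phase $i\ge1$, assume that the earlier phases succeeded, and put $H=\sigma_i^-/T$. If $T=1$, then $H>R$ by \eqref{eq:levels}. If $T>1$, then $\sigma_i^+/T\ge\xi^2L/2$, so $H\ge\xi^2L/(2R^\nu)\ge\rho L$. In both cases
\begin{equation}\label{eq:H}
H\ge R,\qquad\sigma_i^+/T\le H^{\nu+1}.
\end{equation}

The number of agents served before phase $i$ is $O(\xi^{-2}\sigma_{i-1}^+)$. Indeed, if $L>\sigma_{i-1}^+$, then only holders of lower-level tickets have been served. Otherwise the bound covers all members of the earlier batches. Each agent takes at most $h$ items of $G$. So \eqref{eq:levels} gives two facts:
\begin{itemize}[nosep]
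\item At most $\xi^4\sigma_i^-$ items of $G$ are gone when phase $i$ starts.
\item At most $\xi n$ agents arrive before the top phase. In that phase $TL=(1-O(\xi))n$.
\end{itemize}
In particular, $H\le2L$ in every phase.

Call a set \emph{relevant} if it lies in a block $K$ of level at least $i$ and is one of the following: a class of some agent, a set $\Top_v(K)$, the set of neighbors of an item in the core, or the set of common neighbors of two items in the core. If $i=i^*$, the classes in $F$ of regular agents are also relevant. There are $n^{O(1)}$ relevant sets.

\begin{lemma}\label{lem:stock}
Whp every stock $P$ of phase $i$ has the following properties. First, $|K\cap P|\le2|K|/T$ for each block $K$. Second, every relevant set $X$ with $\|X\|\ge\xi^3\sigma_i^-$ satisfies
\[
\|X\cap P\|\ge(1-O(\xi))\,\|X\|/T.
\]
\end{lemma}
\begin{proof}
Let $K$ have level at least $i$, and let $K'$ be what remains of it. Then $|K\cap P|=|K'|/T\pm O(1)$ and $|K'|/T\ge H/2$. This proves the first property. It also shows that each item of $K'$ lies in $P$ with probability $(1\pm O(1/H))/T$.

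At least a $1-\xi$ fraction of $\|X\|$ takes part in the split. For sets in blocks this follows from the first fact above. For classes in $F$ it holds because regular agents tolerate $F_0$ and $F\setminus F_0$ is untouched. If $T=1$, we are done. Otherwise the mean of $\|X\cap P\|$ is at least $\xi^3H/2\ge\xi^3\rho L/2$, and Lemma~\ref{lem:chernoff} applies.
\end{proof}

\begin{lemma}\label{lem:idle}
Every idle agent can be satisfied with a top-level ticket.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:accept}, she accepts a pattern $c$ with $Y_c\ge\bar y_c\ge\kappa n$. This pattern is on the top level, and $z_c\ge\kappa n/2>\xi n$. So one of its tickets is unused. If she is rich, she needs no items of $G$. Otherwise she takes $a_K(c)$ items from each set $\Top_v(K)$, and the sets involved have $\Omega(n)$ items.

If she is served from all remaining items, then at most $h\xi n$ items of $G$ are gone, so this is possible. If she is served from a stock, then $L\le\sigma_i^+\le n/R$, and hence $n/T\ge\xi^2RL/2$. By Lemma~\ref{lem:stock}, each of her sets has $\Omega(\xi^2RL)$ items in the stock. The whole batch takes at most $h(L+1)$ items of $G$.
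\end{proof}

\subsection{Assigning the Tickets of a Batch}

Fix a batch $V$ of phase $i\ge1$ with stock $P$. In the rest of this section, $c$ ranges over the pure and mixed patterns of level $i$. Let $\zeta_c$ be the number of tickets of pattern $c$ dealt to $V$. In the next lemma, $p_{v,c}$ is the extent to which $v$ uses $c$ as one of her own patterns, and $f_{v,c}$ is the extent to which she uses it as a fallback.

\begin{lemma}\label{lem:frac}
There are numbers $p_{v,c},f_{v,c}\ge0$ for $v\in V$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $\sum_v(p_{v,c}+f_{v,c})=\zeta_c$ for each $c$, and $\sum_c(p_{v,c}+f_{v,c})\le1$ for each $v$;
\item $p_{v,c}\le(1+O(\xi))\,x_{v,c}/(TL)$;
\item $f_{v,c}>0$ only in the top phase and only if $v$ accepts $c$, and $\sum_{v,c}f_{v,c}=O(\xi L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat p_{v,c}=\zeta_cx_{v,c}/\sum_{w\in V}x_{w,c}$. By \eqref{eq:H} we have $T\zeta_c\le z_c+T\le z_c+Y_c/R$. So $\hat p$ satisfies (ii) by Lemma~\ref{lem:offers}. Below the top level, $x_{v,c}\le\sigma_i^+\le\xi^2TL$, and we can take $p=\hat p$ and $f=0$.

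In the top phase, $\sum_c\zeta_c=|V|$ and $\hat p_{v,c}\le(1+\gamma)y_{v,c}/n$ for some $\gamma=O(\xi)$ with $0\le\gamma\le\kappa$. Put $p'=\hat p/(1+\gamma)$ and $e_v=1-\sum_cp'_{v,c}$. Then $e_v\ge0$ and $\sum_ve_v=O(\xi L)$.

Build a network in which pattern $c$ supplies $\zeta_c$ and each agent absorbs at most $1$. The arc from $c$ to $v$ has capacity
\[
k_{v,c}=\hat p_{v,c}+e_v\,\mathbf 1[v\text{ accepts }c].
\]
By the max-flow min-cut theorem, all supply can be routed if every set $S$ of patterns satisfies
\begin{equation}\label{eq:cut}
\sum_{v\in V}\min\Bigl(1,\sum_{c\in S}k_{v,c}\Bigr)\ \ge\ \sum_{c\in S}\zeta_c .
\end{equation}

\noindent\textbf{Case 1: every agent of $V$ accepts a pattern in $S$.} The term of $v$ in \eqref{eq:cut} is at least $e_v+\sum_{c\in S}p'_{v,c}=1-\sum_{c\notin S}p'_{v,c}$. Summing over $v$ gives at least $|V|-\sum_{c\notin S}\zeta_c=\sum_{c\in S}\zeta_c$.

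\smallskip\noindent\textbf{Case 2: some agent accepts no pattern in $S$.} By Lemma~\ref{lem:accept}, every regular agent $w$ has $\sum_{c\in S}y_{w,c}\le(1-\kappa)n$. The other agents have $y_w=0$. So $\sum_{c\in S}\hat p_{w,c}\le1$ for all $w$. The left side of \eqref{eq:cut} is therefore at least $\sum_w\sum_{c\in S}\hat p_{w,c}=\sum_{c\in S}\zeta_c$.

\smallskip
Split the flow on each arc into $p_{v,c}\le\hat p_{v,c}$ and $f_{v,c}\le e_v\mathbf 1[v\text{ accepts }c]$. Then $\sum_{v,c}f_{v,c}\le|\Pat|\sum_ve_v=O(\xi L)$.
\end{proof}

\subsection{Serving a Batch}

\begin{lemma}\label{lem:batch}
Suppose $P$ satisfies Lemma~\ref{lem:stock}. Then the tickets of $V$ can be given to distinct members of $V$ so that all holders are satisfied, using only $P$ and the rich agents' parts of $F_0$.
\end{lemma}
\begin{proof}
\textbf{Step 1: random requests.} The agents act independently. With probability $p_{v,c}$, agent $v$ chooses $c$ and makes her own requests for it. With probability $f_{v,c}$, she chooses $c$ as a fallback. In that case she requests $a_K(c)$ items from $\Top_v(K)\cap P$ for each block $K$ used by $c$, or nothing if she is rich. With the remaining probability she chooses no pattern.

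If $p_{v,c}>0$, then $v$ is regular and $y_{v,c}\ge\xi^2Y_c$. So a class $X$ with $c(X)>0$ has $\|X\|\ge c(X)\xi^2Y_c\ge\xi^3\sigma_i^-$, and Lemma~\ref{lem:stock} applies to it. Hence an own request puts load at most $b=2/(\xi^2H)$ on an item. By Lemma~\ref{lem:frac}(ii) and \eqref{eq:y}, the expected load that the own requests of $v$ put on an item of her class $X$ is at most
\begin{equation}\label{eq:load}
\frac{1+O(\xi)}{L}\cdot\frac{\sum_cx_{v,c}\,c(X)}{\|X\|}\ \le\ \frac{1+O(\xi)}{L},
\end{equation}
with an extra factor $1-\eps$ for sand. A fallback request has a set of $\Omega(L)$ items, so it puts load $O(1/L)\le b$ on an item. By Lemma~\ref{lem:frac}(iii), all fallback requests together put expected load $O(\xi)$ on any item.

\medskip\noindent\textbf{Step 2: expected loads.} Let $g\in P$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Suppose $g$ lies in a block $K$ of level $i$.} Its expected load is at most $1+O(\xi)$. Let $g'\in K\cap P$ be a neighbor of $g$. At least a $1/q^2-\delta$ fraction of $V$ have $g$ and $g'$ in the same class. So the expected load on $g$ from requests whose sets \emph{miss $g'$} is at most $1-1/q^2+O(\xi)$.
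\item \emph{Suppose $g$ lies in a block $K$ of higher level.} It has $\Omega(|K|)$ neighbors in $K$, so the class containing $g$ has average size $\Omega(|K|)$ over $V$. Hence this class has size $\Omega(|K|)$ for $\Omega(L)$ agents. For them the second factor in \eqref{eq:load} is $O(\sigma_i^+/|K|)=O(1/R)$. So the expected load of $g$ is $1-\Omega(1)$.
\item \emph{Suppose $g\in F$.} It is sand for at least an $\eps/4-\delta$ fraction of $V$. So its expected load is $1-\Omega(1)$.
\end{enumerate}

\noindent\textbf{Step 3: choosing an outcome.} By \eqref{eq:H}, the batch has $H^{O(1)}$ tickets, and the blocks of level $i$ have $H^{O(1)}$ items in $P$. Apply Lemma~\ref{lem:chernoff} with $t=\xi$ to the $H^{O(1)}$ loads considered in (a). Apply Lemma~\ref{lem:trim} with $t=\xi$ to the requests in higher blocks and in $F$. The total failure probability is at most $\xi^{-1}H^{O(1)}e^{-\xi^4H/10}$.

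By Lemma~\ref{lem:exact}, with probability at least $H^{-O(1)}$ every pattern $c$ is chosen exactly $\zeta_c$ times. Since $H\ge R$, this is more than twice the failure probability. So with probability $H^{-O(1)}$ all of the following hold:
\begin{itemize}[nosep]
\item the counts are exact;
\item the two bounds in (a) hold for the actual loads;
\item after shrinking, the actual loads in (b) and (c) are $1-\Omega(1)$.
\end{itemize}
Fix such an outcome, and give each agent a ticket of the pattern she chose.

\medskip\noindent\textbf{Step 4: blocks of level $i$.} Here the loads may exceed $1$, and every item may be needed. Let $K$ be such a block. By Hall's theorem, it suffices to show that for each $S\subseteq K\cap P$, the requests whose sets lie inside $S$ have total amount at most $|S|$. For $S=K\cap P$ this holds because the stock covers the need of the tickets.

Let $S$ be a nonempty proper subset. Let $\partial S$ be the set of its items that have a neighbor in $(K\cap P)\setminus S$. We claim that $|\partial S|\ge\lambda|S|/4$. Suppose not, and choose $g\in S\setminus\partial S$ and $g'\in(K\cap P)\setminus S$. By Lemma~\ref{lem:stock}, each of the neighbor sets in Lemma~\ref{lem:blocks} has at least $\lambda|K|/(2T)\ge\lambda|S|/4$ items in $P$. So in $P\setminus\partial S$ we can find core neighbors $g_1$ of $g$ and $g_3$ of $g'$, and then a common neighbor $g_2$ of $g_1$ and $g_3$ in the core. The walk $g,g_1,g_2,g_3,g'$ leaves $S$ without meeting $\partial S$. This is a contradiction.

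A request whose set lies inside $S$ misses a neighbor of every item of $\partial S$. The total amount of these requests equals the total load they put on $S$. By (a), it is at most
\[
(1+O(\xi))|S|-|\partial S|/q^2\ \le\ |S|.
\]
So all requests in $K$ can be met.

\medskip\noindent\textbf{Step 5: higher blocks, $F$, and spare tickets.} Suppose $i$ is below the top level, since otherwise we are done. Then the batch has $O(\xi^2L)$ tickets in all.

If there are spare tickets, then $i=i^*$, and the batch has at most $|\Pat|\sigma_{i-1}^+/T+1=O(H/R)$ of them. Fix a mixed pattern $c$ of level $i$. At least $(\xi-\delta)L$ agents of $V$ have $y_{v,c}\ge Y_c$. So we can give the spare tickets to such agents who have no ticket yet. Each of them has a class $X\subseteq F$ with $c(X)>0$, and $v(X\cap P)\ge\eps H/2$ by Lemma~\ref{lem:stock}. She requests value $2$ from $X\cap P$. These requests add $O(1/R)$ to any load.

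All loads in higher blocks and in $F$ are thus at most $1$, and we apply Lemma~\ref{lem:round} to these items. Together with Step~4, this satisfies the holders of all pure, mixed and spare tickets.

\medskip\noindent\textbf{Step 6: crowded tickets.} The stock still covers the need of the crowded tickets. Fill each of them with arbitrary remaining items of the right blocks. The batch has $O(\xi^2L)$ tickets, so by \eqref{eq:gift} these $h$ items satisfy some agent who has no ticket yet.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
We have used $O(1)$ events that hold whp: those of Lemma~\ref{lem:typical}, the bound for the labels of $F$, and Lemma~\ref{lem:stock} for each level, conditional on the earlier phases. When they hold, Lemmas~\ref{lem:zero}, \ref{lem:idle} and~\ref{lem:batch} satisfy every agent.

The phase for the level of $L$ ends after $O(\xi^{-2}R^\nu)$ batches, which contain at most $L/\delta\le d$ agents. Every later agent is served when her batch has arrived. So the delay is at most $d$.
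\end{proof}

\section{Tightness of the Delay and the Arrival Model}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts we use a random instance. Averaging then gives a fixed one.

(a) Draw the valuations as in Example~\ref{ex:basic}. Given their multiset, they arrive in uniformly random order. In a successful run every agent gets exactly two items, at least one of which is worth $\frac23$ to her. Before the last agent arrives, at least $n-d-1$ agents have been served. Unless the run has already failed, at most $2d+2$ items remain, and they are independent of her valuation. She values all of them at $\frac13$ with probability at least
\[
\prod_{j=0}^{2d+1}\frac{n-j}{2n-j}\ \ge\ 3^{-(2d+2)},
\]
since $2d+1\le n/2$.

(b) Take $2n$ items and a uniformly random set $S$ of $n$ of them. The first $n/2$ agents value every item at $\frac12$. The other agents value the items of $S$ at $1$ and the rest at $0$. All shares equal $1$. Before $S$ is revealed, at least $n/2-d$ agents have been served, and each of them needs two items. Unless the run has already failed, the remaining items lie in a set of $n+2d$ items that is independent of $S$. The size of its intersection with $S$ is hypergeometric, with mean $n/2+d$ and variance $\Theta(n)$. By the central limit theorem, it is below $n/2$ with probability $\frac12-o(1)$. In that case some agent gets value zero.
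\end{proof}

\section{Discussion}

For many additive agents in random order, a logarithmic wait is enough to match the asymptotically optimal offline MMS ratio, without types or priors. The constant $C$ in our proof grows very quickly as $\eps$ decreases, and we have not tried to control it.

Several questions are not settled here. Theorem~\ref{thm:lower}(a) allows a delay independent of $n$ if a small constant failure probability is acceptable, whereas our union bounds need $\log n$. We also do not determine the best ratio for arbitrary unknown valuations with no delay at all; with failure probability tending to zero, it is at most $\frac23$. Finally, it would be useful to know whether the same guarantee is possible when only $O(\log n)$ agents ever have to wait.

\begin{thebibliography}{99}\small

\bibitem{AGST} H.~Akrami, J.~Garg, E.~Sharma and S.~Taki. Simplification and improvement of MMS approximation. \emph{IJCAI}, 2023.

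\bibitem{AGMP} G.~Amanatidis, G.~Giaconi, E.~Markakis and N.~Protopapas. Online fair division meets reordering buffers. arXiv:2607.01159, 2026.

\bibitem{BD} I.~Bez\'akov\'a and V.~Dani. Allocating indivisible goods. \emph{ACM SIGecom Exchanges} 5(3), 2005.

\bibitem{BL} S.~Bouveret and M.~Lema\^itre. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. \emph{Autonomous Agents and Multi-Agent Systems} 30, 2016.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy} 119(6), 2011.

\bibitem{CHKMS} S.~Chawla, Z.~Huang, P.~Kulkarni, R.~Mehta and P.~Shahkar. Single-or-sample: Online fair allocation for combinatorial agents. arXiv:2609.32286, 2026.

\bibitem{CGST} W.~Cook, A.~M.~H. Gerards, A.~Schrijver and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Mathematical Programming} 34, 1986.

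\bibitem{Ego} G.~P. Egorychev. The solution of van der Waerden's problem for permanents. \emph{Advances in Mathematics} 42, 1981.

\bibitem{Fal} D.~I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. \emph{Mathematical Notes} 29, 1981.

\bibitem{FG} U.~Feige and V.~Grinberg. Approximate MMS allocations for large number of agents. arXiv:2611.33051, 2026.

\bibitem{FGlower} U.~Feige and V.~Grinberg. Asymptotic inapproximability bounds for MMS allocations. arXiv:2612.06238, 2026.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.

\bibitem{KMS} P.~Kulkarni, R.~Mehta and P.~Shahkar. Online fair division: Towards ex-post constant MMS guarantees. arXiv:2503.02088, 2025.

\bibitem{KPW} D.~Kurokawa, A.~D. Procaccia and J.~Wang. Fair enough: Guaranteeing approximate maximin shares. \emph{Journal of the ACM} 65(2), 2018.

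\bibitem{LLMW} H.~Li, Z.~Lin, H.~Miao and X.~Wu. MMS allocation for chores with online agent arrivals. arXiv:2609.10960, 2026.

\bibitem{LWW} H.~Li, F.~Wang and X.~Wu. Randomized algorithm for MMS allocation of chores with online agent arrivals. arXiv:2610.15443, 2026.

\bibitem{LLTWZ} Z.~Lin, S.~Liu, B.~Tao, X.~Wu and Y.~Zhang. $(1-\eps)$-MMS allocations. arXiv:2611.33052, 2026.

\bibitem{Rock} R.~T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In \emph{Combinatorial Mathematics and Its Applications}, University of North Carolina Press, 1969.

\bibitem{ST} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming} 62, 1993.

\bibitem{Woeginger} G.~J. Woeginger. A polynomial-time approximation scheme for maximizing the minimum machine completion time. \emph{Operations Research Letters} 20(4), 1997.

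\bibitem{Zhou} Z.~Zhou. Sharp asymptotics for online maximin share allocation with known types. arXiv:2611.31732, 2026.

\end{thebibliography}

\end{document}
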